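# From Filtration to Feasibility: Characterizing Substructure Extraction in Decoder-Only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only Transformers appear to find a pattern in a textual graph by growing partial matches across layers, a process that Dai et al. call filtration. This leaves a basic question: *is filtration the only way to extract a substructure, and when can a decoder afford it?* We answer it for softmax decoders of constant depth, subpolynomial norms and inverse subpolynomial decoding margin, with no bound on width. In a general family of planted random graphs, such a decoder can extract a pattern if and only if the pattern has a filtration in which no stage has more copies than there are tokens after its edges. If such a filtration exists, polylogarithmic width suffices. If none exists, no chain of thought helps until it is nearly long enough to list all copies of some reachable stage. Consequently, these decoders need $N^{1-o(1)}$ generated tokens to find a triangle in an adjacency list of length $N$. For weighted graphs we remove all restrictions on norms and depth: counting triangles exactly requires depth times width $\Omega(\sqrt n)$, and constant depth with width $O(\sqrt n)$ suffices. All results are unconditional.

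## 1 Introduction

Language models can locate triangles, squares and functional groups in graphs written as text. Dai et al. [1] explain this by *Induced Substructure Filtration* (ISF), in which successive layers identify larger pieces of the pattern. They give experimental evidence and a construction of width $O(n^k)$ for $k$-vertex patterns in $n$-vertex graphs. They also propose *Thinking-in-Substructure* (Tins), in which the model lists smaller pieces before answering.

Their construction stores a table of all vertex tuples at one position. At that width a one-step filtration already works. It therefore does not show that a smaller model has to use a filtration, or which filtrations such a model can use. Known lower bounds do not decide this either. The multi-layer bounds for fixed patterns use one position per vertex [4, 6, 7], whereas text gives every edge its own position. The multi-layer decoder bound of [8] uses a task that grows with the depth.

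We show that feasibility is governed by a storage constraint created by the causal mask. A partial match can be held only at positions that come after its edges, and near the end of the prompt there are few such positions. Our contributions are as follows.

1. We prove that a filtration respecting this constraint is necessary and sufficient for extraction by norm-bounded decoders (Theorem 3.2).
2. We bound the benefit of every chain of thought, including Tins (Theorem 3.3). The triangle, square and diagonal patterns of [1] each need an almost linear one (Corollary 4.1).
3. With arbitrary norms, we show that the width needed to count weighted triangles at constant depth is $\Theta(\sqrt n)$, and we prove a lower bound at every depth (Theorem 4.2).

## 2 Preliminary

### 2.1 Problem formulations

**Patterns.** A pattern is a fixed directed graph $H=(V,E)$ with $m$ edges and no loops or isolated vertices. A *substructure* is a set $A\subseteq E$, with vertex set $V(A)$. In a graph whose vertices are labelled by $V$, a *copy* of $A$ chooses one vertex of each label in $V(A)$ so that all edges of $A$ are present.

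**Textual graph representations.** As in [1], the adjacency list AL writes each vertex followed by its out-neighbors. The edge list EL writes the same edges as pairs. The prompt occupies positions $1,\dots,N$. The *generation positions* begin with a fixed start token at position $N+1$.

**Bounded decoders.** Hidden states lie in a Euclidean space of any dimension. The initial state $h_t$ is any function of the position $t$ and its token. In each of $L$ layers, every head computes
$$a_t=\sum_{s\le t}\operatorname{softmax}_s\big(\sigma_{t,s}(h_t,h_s)\big)\,\nu(h_s),$$
and $h_t$ is replaced by a function $F$ of $h_t$ and the head outputs. The next token is the one with the largest logit.

For $\Lambda\ge2$, the decoder is *$\Lambda$-bounded* if:

- each layer has at most $\Lambda$ heads, and $\|\nu\|\le\Lambda$;
- $\sigma_{t,s}$, $\nu$, $F$ and each logit are $\Lambda$-Lipschitz in each argument.

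A run is *valid* if every chosen logit leads by at least $1/\Lambda$. The decoder *recovers* a copy if its run is valid and a fixed function of the generated tokens equals that copy.

This covers a standard constant-depth Transformer, with $\Lambda$ polynomial in its width, its weights and the inverse of its layer-normalization constant. To obtain global Lipschitz bounds, first project onto a ball containing all states that occur. Positional encodings are unrestricted, and the decoder may depend on the input size.

### 2.2 Random graph setting

**Planted graphs.** Let $q\to\infty$, and fix nonnegative integers $\alpha_v$ for $v\in V$, $\beta_e$ for $e\in E$, and $\kappa$. A *sample* has $q^{\alpha_v}$ vertices of label $v$. For each $e=(u,v)$, the vertex pairs with these labels are partitioned in a fixed way into *cells* of type $e$, each of size $q^{\beta_e}$. Each cell independently receives one uniform edge. The expected number of copies of $A$ is $q^{\Delta(A)}$, where
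$$\Delta(A)=\sum_{v\in V(A)}\alpha_v-\sum_{e\in A}\beta_e .$$

**Assumption 2.1 (Rare pattern, common pieces).** $\Delta(E)<0$, and $\Delta(A)>0$ whenever $\varnothing\ne A\subsetneq E$.

The input graph consists of $q^\kappa$ disjoint blocks. One uniformly chosen block is a sample. In it we choose a uniform vertex $\varphi(v)$ of each label, and we *plant* each edge $\varphi(e)$ by overwriting its cell. Each other block is an independent *decoy*: draw two independent samples conditioned on their union containing no copy of $H$, and keep the first. When $\kappa=0$ there are no decoys.

Put $\delta(A)=\kappa+\Delta(A)$. By Lemma B.3, a proper substructure $A$ has $O(q^{\delta(A)})$ copies in expectation. The same lemma shows that $\varphi$ is the only copy of $H$ with probability $1-O(1/q)$, which is the unique-copy setting of [1].

**Layouts.** A *layout* writes the graph as a prompt of fixed length $N\le q^{O(1)}$, in which each token depends on at most one cell. Constant tokens, such as a question or padding, may appear anywhere. The layout comes with integers $c_e\ge0$ such that all tokens depending on cells of type $e$ lie among the last $O(q^{c_e})$ prompt positions.

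A layout is *regular* if each cell's edge is written at fixed positions and $\Omega(q^{c_e})$ prompt positions follow the last edge of type $e$. For example, list the edges type by type in any order, and follow each type by padding of its own length.

Implicit constants may depend on $H$, the exponents and the constants of the layout.

## 3 A Characterization of Substructure Extraction in Transformers

We state the criterion in Section 3.1 and illustrate its dependence on the prompt in Section 3.2. Proofs are in Appendix B.

### 3.1 Causal filtration

Put $c(A)=\min_{e\in A}c_e$. Only $O(q^{c(A)})$ prompt positions can see edges of every type in $A$.

**Definition 3.1 (Causal Filtration).** A substructure $A$ *fits* if $\delta(A)\le c(A)$ or $A=E$. A *causal filtration* is a sequence of substructures, called stages, each of which is a single edge or a fitting union of two earlier stages. A substructure is *reachable* if it is a stage of some causal filtration.

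Unions include both the chains of ISF and the decompositions of Tins. Reachability is a finite condition on the exponents and does not refer to any network.

**Theorem 3.2 (Filtration Is Necessary and Sufficient).** Under Assumption 2.1, the following are equivalent for every regular layout.

1. $E$ is reachable.
2. A standard softmax decoder of constant depth, with width and weights polylogarithmic in $q$, outputs $\varphi$ as its first $|V|$ tokens with probability $1-o(1)$ and margin at least $1$.
3. Some constant-depth $q^{o(1)}$-bounded decoder, of any width, recovers $\varphi$ within $q^{o(1)}$ tokens with probability bounded away from zero.

Necessity holds for every layout, in the following quantitative form.

**Theorem 3.3 (Hardness Without a Filtration).** Under Assumption 2.1, suppose that $E$ is not reachable, and let
$$\theta=\min\{\delta(A): A\text{ is reachable}\}\ge1 .$$
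There is a constant $C$ such that, for large $q$, every $L$-layer $\Lambda$-bounded decoder recovers $\varphi$ within $\tau$ tokens with probability at most
$$(\Lambda\log q)^{CL^2}\left(\frac1q+\frac{\tau}{q^{\theta}}\right).$$

**Remark 3.4.** The proof also describes the internal computation. We replace each softmax head by a few sampled hard lookups, which preserves the output. With high probability, the planted edges on which any prompt state of this network depends form a reachable substructure. Each new stage is a union of sets on which states of the previous layer depend. For unique hard attention no sampling is needed, and the bound holds with arbitrary weights and no margin, with $\Lambda$ bounding only the number of heads.

### 3.2 Impact of the input order

Consider the triangle with edges $e_1=(x,y)$, $e_2=(a,y)$ and $e_3=(a,x)$. Take
$$(\alpha_a,\alpha_x,\alpha_y)=(0,7,4),\qquad(\beta_{e_1},\beta_{e_2},\beta_{e_3})=(3,3,6).$$
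If the types are listed in the order $e_1,e_2,e_3$, we may use the following exponents. The value for $e_2$ is larger than necessary, so that it can be reused in Appendix B.4.

| $A$ | $e_1$ | $e_2$ | $e_3$ | $e_1e_2$ | $e_1e_3$ | $e_2e_3$ | $E$ |
|---|---|---|---|---|---|---|---|
| $\Delta(A)$ | 8 | 1 | 1 | 5 | 2 | 2 | $-1$ |
| $c(A)-\kappa$ | 8 | 4 | 1 | 4 | 1 | 1 | 1 |

No pair of edges fits, so only single edges are reachable and $\theta=\kappa+1$. This remains true if each type is followed by padding of its own length. With the same padding and the reverse order, every $c_e$ equals $\kappa+8$ and every stage fits. Thus the order alone can decide whether extraction is possible.

## 4 Thinking and Wide Decoders

When no causal filtration exists, a decoder may generate more tokens or use larger norms. We quantify both options.

### 4.1 Thinking in substructures

Tins begins by listing all copies of a piece of the pattern. Theorem 3.3 shows that no other use of a chain of thought avoids this cost. For constant depth and subpolynomial $\Lambda$, success requires $q^{\theta-o(1)}$ tokens, which is about the number of copies of the rarest reachable piece. This gives a worst-case bound for unlabelled graphs in the formats of [1].

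**Corollary 4.1 (Almost Linear Thinking).** Let $H$ have at least three edges, a directed Hamiltonian path and no directed cycle. For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for large $N$. Suppose that an $L$-layer $\Lambda$-bounded decoder, with $(\Lambda\log N)^{L^2}\le N^\gamma$, recovers the copy of $H$ from every AL prompt of length at most $N$ that contains exactly one copy. Then it generates more than $N^{1-\varepsilon}$ tokens on some such prompt. The same holds for EL, and both statements hold even if all lists are sorted.

This applies to the triangle, square and diagonal specified in [1, Table 2], and to every directed path with at least three edges. For polylogarithmic $\Lambda$ it allows depth $o(\sqrt{\log N/\log\log N})$.

### 4.2 Attributed graphs

We now let each edge carry a positive real weight and allow arbitrary norms. The prompt has one token $(u,v,w_{uv})$ per edge, in any order, with $u\ne v$ in $[n]$. The task is to compute the weighted triangle count
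$$\operatorname{Tri}(w)=\sum_{a,b,c}w_{ab}w_{ac}w_{bc},$$
where absent edges have weight zero.

An *analytic decoder* of width $d$ has states in $\mathbb R^d$. In each layer, the query dimensions of its heads sum to at most $d$, as do their value dimensions. Each head applies softmax to dot-product scores over the positions $s\le t$ that maximize a second dot product, called its *mask*. A zero mask gives ordinary softmax attention, and a zero score gives average-hard attention.

All position-wise maps are piecewise analytic. That is, they are finite decision trees that test signs of analytic functions and have analytic functions at the leaves. This includes ReLU and GeLU networks of any size, and layer normalization. The decoder uses $\tau\ge1$ generation positions with a finite vocabulary, and the last one outputs a real number.

**Theorem 4.2 (The Width of Triangle Counting).** Every $L$-layer analytic decoder of width $d$ that computes $\operatorname{Tri}$ exactly on $n$-vertex graphs satisfies
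$$\tau\,(Ld)^2=\Omega(n),$$
even if the edges are sorted. Conversely, $\operatorname{Tri}$ can be computed for every edge order with $\tau=1$, $L=O(1)$ and $d=O(\sqrt n)$.

## 5 Related work

**Transformers for graphs.** Sanford et al. [5] relate graph reasoning in Transformers to parallel computation. Communication lower bounds for small cycles and triangle counting are known when there is one position per vertex [4, 6, 7]. They use the fact that $n$ positions must exchange information about $n^2$ possible edges, which fails when each edge has its own position. Chen, Peng and Wu [8] use blocks of decreasing length to prove multi-layer decoder bounds for function composition. We use such blocks too, with a pattern that stays fixed as the depth grows. Random restrictions have been applied to hard attention [9], to its chains of thought [10], and, through a switching lemma, to top-$k$ attention [11].

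**Circuits and data structures.** The closest work is that of Rossman [2] and Li, Razborov and Rossman [3], who characterize the average-case size of constant-depth circuits for subgraph isomorphism by union sequences. We take from them the function $\Delta$, union sequences, and the method of tracking sensitivity to a planted copy. Three further issues arise here. The available storage depends on the stage. Attention compares all pairs of positions, so counting gates would overestimate that storage. Generation has unbounded depth. Our three-block instances follow Pătraşcu's multiphase problem [13], and the lower bound in Theorem 4.2 extends Abelson's mixed-derivative method [14] to that setting.

## 6 Conclusion

For norm-bounded decoders on planted graphs, the filtration picture of [1] is complete once each stage is required to fit in the tokens that follow it. The resulting criterion determines when reordering or padding a prompt makes extraction possible, and it bounds what a chain of thought can add. For weighted triangles, the same causal constraint fixes the width at $\Theta(\sqrt n)$ for constant depth, with no assumption on norms.

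## References

[1] X. Dai, K. Yang, J. Revolinsky, K. Guo, A. Wang, B. Zhang, J. Tang. From sequence to structure: Uncovering substructure reasoning in Transformers. NeurIPS 2025. arXiv:2507.10435.

[2] B. Rossman. On the constant-depth complexity of $k$-clique. STOC 2008.

[3] Y. Li, A. Razborov, B. Rossman. On the $\mathsf{AC}^0$ complexity of subgraph isomorphism. SIAM J. Comput., 2017.

[4] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. arXiv:2306.02896.

[5] C. Sanford et al. Understanding Transformer reasoning capabilities via graph algorithms. NeurIPS 2024.

[6] G. Yehudai et al. Depth-width tradeoffs for Transformers on graph tasks. NeurIPS 2025.

[7] M. Bechler-Speicher, G. Yehudai, G. Harari, C. Sanford, A. Globerson, J. Bruna. Lost in tokenization: Fundamental trade-offs in graph tokenization for Transformers. arXiv:2605.22471.

[8] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

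[9] M. Hahn. Theoretical limitations of self-attention in neural sequence models. arXiv:1906.06755.

[10] A. Amiri, X. Huang, M. Rofin, M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention Transformers. arXiv:2502.02393.

[11] Y. Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147.

[12] N. Thapen. Notes on switching lemmas. arXiv:2202.05651.

[13] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. STOC 2010.

[14] H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM, 1980.

## Appendix A. Limitation

The results of Sections 3 and 4.1 assume bounded norms and greedy decoding with a margin. They do not cover sampling at positive temperature. Theorem 3.2 concerns planted distributions, and it decides whether constant depth suffices without determining the least depth. Theorem 4.2 concerns exact computation on real weights. We do not prove a lower bound for unweighted graphs when norms may be arbitrary polynomials.

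## Appendix B. Theoretical Analysis

### B.1 Preliminaries

For $P\subseteq E$, let $G^P$ be the graph in which only the edges $\varphi(e)$ with $e\in P$ are planted. All these graphs use the same random choices, and the input is $G^E$. We write $\alpha(U)$ and $\beta(A)$ for sums of exponents.

**Definition B.1 (Lookup Machine).** A lookup machine has $L$ layers and $M$ lookups per layer. Each position $t$ has a *view* at each layer. At layer $0$ the view consists of $t$ and its token.

At layer $\ell\ge1$, each lookup ranks all possible layer-$(\ell-1)$ views in a total order, which may depend arbitrarily on the layer-$(\ell-1)$ view of $t$. It returns the best view present at a position $s\le t$. The new view consists of the old view and the $M$ results. The next token is any function of the layer-$L$ view.

We use Håstad's switching lemma in the following form.

**Switching Lemma** ([12, Lemma 1]). Fix an ordered list of conjunctions, each of at most $w$ literals. Independently leave each variable free with probability $p_0<1/9$, and otherwise fix it uniformly. Except with probability $(9p_0w)^r$, a decision tree of depth less than $r$ in the free variables finds the first satisfied conjunction, if there is one.

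The canonical tree analyzed in [12] examines the conjunctions in order, so it does identify the first satisfied one.

### B.2 Technical lemmas

The first lemma combines Maurey's sampling argument with the Gumbel-max trick.

**Lemma B.2 (Softmax by Sampling).** For every $L$-layer $\Lambda$-bounded decoder and length bound $T\le q^{O(1)}$, there is a random $L$-layer lookup machine with $M=\Lambda^{O(L)}\log q$ and the following property. On each prompt with a valid run of total length at most $T$, the machine reproduces the run with probability at least $1-1/q$.

*Proof.* Each view will determine an approximate hidden state. Replace each head by $J$ lookups. A lookup ranks a view at $s$ by the score of the two approximate states plus a standard Gumbel variable. These variables are drawn in advance, independently for every $t$, $s$, layer and lookup. Ties are broken in a fixed way. Given the previous layer, the $J$ results are independent samples from the softmax distribution. Average their values and apply $F$.

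Fix the token sequence of the valid run. The expected distance between a sample average and its mean is at most $\Lambda/\sqrt J$, in any dimension. If $J\ge4\Lambda^2/\eta^2$, McDiarmid's inequality bounds the probability of a distance above $\eta$ by $\exp(-J\eta^2/(8\Lambda^2))$. With $J=O(\Lambda^2\eta^{-2}\log(qTL\Lambda))$, all distances are at most $\eta$ with probability at least $1-1/q$.

Suppose that the states in one layer have error at most $\epsilon$. The scores then have error at most $2\Lambda\epsilon$, so the attention weights have $\ell_1$ error at most $4\Lambda\epsilon$. Each head has error at most $5\Lambda^2\epsilon+\eta$, and the next states have error at most $6\Lambda^4(\epsilon+\eta)$. The final error is therefore at most $(12\Lambda^4)^L\eta$.

Choose $\eta=(12\Lambda^4)^{-L}/(3\Lambda^2)$. Every logit changes by at most $1/(3\Lambda)$, so every generated token is unchanged. ∎

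**Lemma B.3 (First Moments).** Fix $\varphi$ and $A\subseteq E$. Take the union of two independent samples and add the edges $\varphi(e)$ for $e\in A$. For every nonempty $B\subseteq E$, the expected number of copies of $B$ is $O(q^{\Delta(B)})$, where $\varphi$ itself is not counted if $A=B=E$.

*Proof.* Consider the tuples on $V(B)$ that agree with $\varphi$ exactly on a set $U$. Let $B'$ consist of the edges of $A\cap B$ inside $U$. There are at most $q^{\alpha(V(B))-\alpha(U)}$ such tuples, and each is a copy with probability at most $2^mq^{-\beta(B\setminus B')}$. They contribute at most $2^mq^{\Delta(B)-\Delta(B')}$. We have $\Delta(B')\ge0$ unless $B'=E$, which is the excluded case. ∎

Call a pair of samples *clean* if its union has no copy of $H$. By the lemma, a random pair is clean with probability $1-O(1/q)$. Conditioning on this event at most doubles expectations for large $q$, which gives the claims of Section 2.2.

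For the next lemma, fix a lookup machine and put
$$r=\lceil\log_2^2q\rceil,\qquad D=Mr,\qquad p=(36D)^{-L},\qquad K=(D+1)^{2m+2},\qquad \Gamma=(K/p)^m .$$
Assume that $L,M,1/p\le q$.

A *triple* $(\omega,\omega',R)$ consists of two choices of an edge for every cell and a set $R$ of cells. Its *mixtures* are obtained from $\omega$ by switching to $\omega'$ in some cells of $R$. The triple is *good* if every view of every prompt position is computed on the mixtures by a decision tree of depth at most $D$ that queries cells.

In the *null experiment*, each block receives an independent clean pair, and each cell enters $R$ independently with probability $p$.

For $P\subseteq A\subsetneq E$ with $A\ne\varnothing$, the *$(A,P)$-experiment* differs from this in one uniformly chosen block. There we draw an unconditioned pair and a uniform $\varphi$. For each $e\in A$, we put the cell of $\varphi(e)$ into $R$. We write $\varphi(e)$ into $\omega$ if $e\in P$, and into $\omega'$ otherwise. Switching these cells produces the graphs $G^{P'}$ for $P'\subseteq A$, with their correct joint law, and $\omega$ plays the role of $G^P$.

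**Lemma B.4 (Rarity).** Assign to each good triple a list of at most $Q$ sets, each of at most $K$ cells. In the $(A,P)$-experiment, the probability that the triple is not good, or that a listed set contains all cells of $\varphi(A)$, is at most $O(1/q)+Q\Gamma q^{-\delta(A)}$.

*Proof.* We first show that a null triple is almost always good. The law of $(\omega,\omega')$ is invariant under swapping the two entries of any cell. We may therefore fix two candidates per cell and let a uniform bit select the one in $\omega$. Generate $R$ and the bits outside $R$ by $L$ successive random restrictions with $p_0=1/(36D)$.

Views at layer $0$ have trees of depth at most one. Suppose that all views at layer $\ell-1$ have trees of depth at most $D$. For a lookup at $t$, form all consistent conjunctions of a leaf of the tree at $t$ with a leaf of a tree at some $s\le t$. Order the conjunctions that share their first leaf by the ranking which that leaf determines. The first satisfied conjunction reveals both the old view of $t$ and the result of the lookup.

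These conjunctions have at most $2D$ literals. After the next restriction, a tree of depth less than $r$ finds the first satisfied one, except with probability $2^{-r}$. Running $M$ such trees computes the new view in depth at most $D$. Thus a null triple is good except with probability $NLM2^{-r}=q^{-\omega(1)}$.

We now compare the experiments. By Lemma B.3, the chosen block is clean except with probability $O(1/q)$. Let $\psi$ specify that block and the restriction of $\varphi$ to $V(A)$. There are $q^{\kappa+\alpha(V(A))}$ possible values of $\psi$. Planting amounts to conditioning on an event of probability $p^{|A|}q^{-\beta(A)}$. Hence, for each triple $z$ whose blocks are all clean,
$$\Pr_{(A,P)}[z,\psi]\le p^{-m}q^{-\delta(A)}\Pr_{\rm null}[z].\tag{1}$$

Summing (1) over all $\psi$ and all such $z$ that are not good gives $q^{-\omega(1)}$. For a good $z$, a choice of one cell for each $e\in A$ determines $\psi$, because $\varphi(e)$ is a specified entry of that cell. So at most $QK^m$ values of $\psi$ are compatible with $z$ and contained in a listed set. Summing (1) over these proves the lemma. ∎

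A planted edge can change a lookup by spoiling the previous winner, so the new winner need not depend on that edge. The next lemma handles this difficulty.

**Lemma B.5 (One Lookup).** Let $B\subseteq A$. Suppose that the candidate views of a lookup are functions of $P\subseteq A$, and let $S_s$ be the set of edges on which the view at $s$ depends. Suppose that the ranking is a function of $P\cap B$, but the result is not. Then some position $s$ with $S_s\not\subseteq B$ is returned at some $P\subseteq B\cup S_s$.

*Proof.* We may assume that every position returned at a subset of $B$ depends only on $B$, since otherwise we are done. Take an inclusion-minimal $P$ whose result differs from the result at $P\cap B$. Let $s$ and $s'$ be the positions returned at $P$ and at $P\cap B$.

The ranking and the view at $s'$ are constant on all sets between $P\cap B$ and $P$. Thus $s\ne s'$, and $s$ outranks $s'$ at $P$.

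Put $P'=P\cap(B\cup S_s)$. The view at $s$ is the same at $P'$ as at $P$, so $s$ outranks $s'$ at $P'$ too. The result at $P'$ therefore differs from the result at $P'\cap B=P\cap B$. Minimality gives $P=P'\subseteq B\cup S_s$. Since $P\not\subseteq B$, we have $S_s\not\subseteq B$. ∎

**Lemma B.6 (Programs).** Suppose that each of $T$ positions holds at most $w\ge\log_2T$ bits, initially its token and a fixed string that includes its position. Consider a constant number of steps of two kinds:

- apply a constant-depth threshold circuit, of size and weights $\operatorname{poly}(w)$, at every position;
- perform up to $w$ searches, each returning the record at the first position $s\le t$ with a given key, or reporting that there is none.

A standard softmax decoder executes this program with constant depth, width and weights $\operatorname{poly}(w)$, and output margin at least $1$.

*Proof.* Encode bits as $\pm1$. Use the inner product of query and key, multiplied by a sufficiently large $O(\log(Tw))$, as the score. If exact matches exist, all but $(Tw)^{-10}$ of the attention is spread uniformly over them.

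First, each position queries its own key and averages the position bits. The $\ell_1$ distance from this average to its own position bits is nearly $0$ if it is the first position with that key. Otherwise the distance is at least $1-o(1)$. Round the distance to a flag and append the flag to the key.

A second head asks for the desired key with the flag "first", and returns the average key and record. There is at most one match. The $\ell_1$ distance from the average key to the query is nearly $0$ if there is a match, and at least $2$ otherwise.

ReLU layers compute these distances, round the records to exact bits and evaluate threshold gates, always writing to fresh coordinates. Inner products with the token codes serve as logits. ∎

### B.3 Proofs for Section 3

**Proof of Theorem 3.3.** We may assume that the claimed bound is below $1$. For large $C$, this gives $\tau\le q^\theta$ and $L,M,1/p\le q$, with $M$ from Lemma B.2. At a cost of $1/q$ in probability, that lemma lets us replace the decoder by a fixed lookup machine.

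Write $(s,\ell)$ for the layer-$\ell$ view at position $s$. For a prompt position $s$, let $S_A(s,\ell)$ be the set of edges on which this view depends, as a function of $P\subseteq A$ on input $G^P$. We use the following immediate fact:
$$S_A(s,\ell)\subseteq A'\subseteq A\quad\Longrightarrow\quad S_{A'}(s,\ell)=S_A(s,\ell).\tag{2}$$

For nonempty $A$ and a prompt position $t$, we make two definitions.

- $(t,\ell)$ *identifies* $A$ if $S_A(t,\ell)=A$.
- $(t,\ell)$ *assembles* $A$ if $A$ is the union of $S_A(t,\ell-1)$ and the sets $S_A(s,\ell-1)$, over all $s$ returned by a lookup of $(t,\ell)$ on some $G^P$ with $P\subseteq A$.

By (2), every nonempty $S_A(s,\ell)$ is identified by $(s,\ell)$.

*Step 1: except with probability $O(L\Gamma/q)$, only fitting sets are assembled.*

For a good triple, fix its decision trees and consider the mixtures that switch at most $m$ cells. They reach at most $(D+1)^m$ leaves of each tree. Let $I(s,\ell)$ be the set of cells queried on those paths in the tree for $(s,\ell)$. Then $|I(s,\ell)|\le(D+1)^{m+1}$. If two of these mixtures differ in one cell and give different views, that cell belongs to $I(s,\ell)$.

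Let $J(t,\ell)$ be the union of $I(t,\ell-1)$ and the sets $I(s,\ell-1)$, over all $s$ returned to $(t,\ell)$ on these mixtures. There are at most $M(D+1)^m$ such $s$, so $|J(t,\ell)|\le K$.

Let $A$ be a set that does not fit, so that $A\ne E$ and $\delta(A)\ge c(A)+1$. Suppose that $(t,\ell)$ assembles $A$ in the $(A,\varnothing)$-experiment, with a good triple. Then $J(t,\ell)$ contains all cells of $\varphi(A)$. By causality, $t$ is among the last $O(q^{c(A)})$ prompt positions. Lemma B.4 with $Q=O(Lq^{c(A)})$ bounds the probability by $O(L\Gamma/q)$. There are at most $2^m$ sets $A$.

*Step 2: if only fitting sets are assembled, every identified set is reachable.*

We use induction on $\ell$. A layer-$0$ view identifies at most a single edge. Suppose that $(t,\ell)$ identifies $A$. Put $B_0=S_A(t,\ell-1)$, which is empty or reachable.

Suppose that $B_0\subseteq B_j\subsetneq A$. The rankings at $(t,\ell)$ depend only on $P\cap B_j$, but some result does not. Lemma B.5 gives a position $s_{j+1}$ such that
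$$B_{j+1}=B_j\cup S_A(s_{j+1},\ell-1)$$
strictly contains $B_j$, and $s_{j+1}$ is returned at a subset of $B_{j+1}$.

All of $s_1,\dots,s_{j+1}$ are thus returned at subsets of $B_{j+1}$. By (2), $(t,\ell)$ assembles $B_{j+1}$, so $B_{j+1}$ fits. The set $S_A(s_{j+1},\ell-1)$ is reachable by induction, and hence so is $B_{j+1}$. After at most $m$ repetitions we reach $A$.

*Step 3: the generated tokens rarely depend on the planting.*

Suppose that the views at the first $\tau$ generation positions are not the same for all $G^P$ with $P\subseteq E$. Take the first view that varies, ordering by position and then by layer. Its layer is positive, because each token is fixed or determined by an earlier view. Its rankings do not vary, and neither do its candidates at generation positions.

Apply Lemma B.5 with $A=E$ and $B=\varnothing$. We obtain a prompt view that identifies some set $S$ and is returned to a generation position in the run on $G^P$, for some $P\subseteq S$. Outside the exceptional event of Step 1, $S$ is reachable. Hence $S\ne E$ and $\delta(S)\ge\theta$.

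Fix such $S$ and $P$. Assign to each good triple the sets $I(s,\ell)$ of all prompt views returned to generation positions in the run on $\omega$. There are at most $\tau LM$ of them. In the $(S,P)$-experiment with a good triple, the event just described puts all cells of $\varphi(S)$ in one of these sets. By Lemma B.4, its probability is at most $O(1/q)+\tau LM\Gamma q^{-\theta}$. There are at most $3^m$ pairs $(S,P)$.

*Conclusion.* The outputs on $G^E$ and $G^\varnothing$ agree except with probability $O(LM\Gamma)(1/q+\tau q^{-\theta})$. Given $G^\varnothing$ and the chosen block, $\varphi$ is uniform among at least $q$ tuples. So the output on $G^\varnothing$ names $\varphi$ with probability at most $1/q$. Finally,
$$LM\Gamma=(M\log q)^{O(L)}=(\Lambda\log q)^{O(L^2)}.\qquad∎$$

**Proof of Theorem 3.2.** Statement 2 implies statement 3 directly. Theorem 3.3 shows that statement 3 implies statement 1.

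Now let $A_1,\dots,A_J=E$ be a causal filtration. We describe a program for Lemma B.6 with $w=\operatorname{polylog}q$. Put $Z_A=q^{c(A)}\log q$. By Lemma B.3 and Markov's inequality, with probability $1-o(1)$ each stage $A$ has at most $Z_A$ copies, and $\varphi$ is the only copy of $H$. Assume this.

A *table* for $A$ consists of at most $Z_A\operatorname{polylog}q$ slots at fixed positions, with polylogarithmically many slots per position. Each slot is blank or holds a copy of $A$, and every copy must occur. A table is searched with one search per slot index. The prompt supplies the tables of single edges, because a regular layout has $O(q^{c_e})$ cells of type $e$.

*Placement.* Let $\rho(A)=\Theta(q^{c(A)})$ be the number of prompt positions after the last edge with a type in $A$. The $i$-th *window* of $A$ consists of the positions whose distance from $N$ lies between $\lfloor\rho(A)/2^i\rfloor$ and $\lfloor\rho(A)/2^{i-1}\rfloor$, inclusive. It has at least $\rho(A)/2^i$ positions.

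Let $A_j=X\cup Y$, where $X$ and $Y$ are earlier stages with $c(X)\le c(Y)$. Then $Z_X=Z_{A_j}$. Copy the table of $X$ to window $2j-1$ of $A_j$, and build the new table in window $2j$. Since $\rho(A_j)\le\rho(X),\rho(Y)$, every position in these windows sees both earlier tables.

*Joining.* Call a copy $x$ of $X$ and a copy $y$ of $Y$ *compatible* if they agree on their shared vertices. Let $n_x$ be the number of copies compatible with $x$. Then $\sum_xn_x\le Z$, where $Z=Z_{A_j}$.

Put $\mu=\lceil\log_2Z\rceil+4$. Choose three independent random affine maps $g_1,g_2,g_3$ over $\mathbb F_2$ from codes of copies to $\mu$-bit strings. Each is a pairwise independent hash function computed by a small threshold circuit.

For $1\le\lambda\le\mu$, call $x$ *$\lambda$-live* if $g_1(y)$ begins with $\lambda$ zeros for some compatible $y$. The copied table of $X$ computes these flags by searching the table of $Y$.

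Create a slot for every $\lambda$ and every pair of strings $u\in\{0,1\}^{\lambda}$ and $v\in\{0,1\}^{\mu-\lambda}$. The slot searches for a $\lambda$-live $x$ such that $g_2(x)$ begins with $v$. It then searches for a compatible $y$ such that $g_3(y)$ begins with $u$. If both searches succeed, it stores the union. This uses $O(Z\log q)$ slots and stores only true copies.

Fix a compatible pair $(x,y)$, and choose $\lambda$ with $2n_x\le2^\lambda<4n_x$. Consider the slot given by the prefixes of $g_3(y)$ and $g_2(x)$.

- By Bonferroni's inequality, $x$ is $\lambda$-live with probability at least $z-z^2/2\ge7/32$, where $z=n_x2^{-\lambda}$.
- The expected number of other $\lambda$-live copies with the same $g_2$-prefix is at most $Z2^{-\lambda}2^{-(\mu-\lambda)}\le1/16$.
- Independently, with probability at least $1/2$, no other copy compatible with $x$ has the same $g_3$-prefix as $y$.

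The pair is therefore stored with probability at least $5/64$. With $O(\log q)$ independent repetitions in parallel, all pairs are stored with probability $1-o(1)$.

Each stage takes a constant number of steps. The generation positions search the table of $E$ and print its entry. By averaging, some fixed choice of hash functions succeeds with probability $1-o(1)$ over the input. ∎

### B.4 Proof for Section 4.1

**Proof of Corollary 4.1.** Let the Hamiltonian path begin with $a,x,y$. Put $e_1=(x,y)$ and $e_3=(a,x)$. If $(a,y)\in E$, put $e_2=(a,y)$. Otherwise the path has a fourth vertex $b$, and we put $e_2=(y,b)$. Use the planted model for these three edges with the exponents of Section 3.2, taking $\alpha_b=0$ in the second case. The values of $\Delta$ are those in the table.

Let $X$ and $Y$ be the sets of all vertices of labels $x$ and $y$. Choose each cell to join one vertex to an interval of $X$ or $Y$. For $e_1$, the single vertex lies in $X$.

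Build a graph on $X$, $Y$ and one vertex for every other label of $H$. These single vertices are shared by all blocks. Include the random edges, and for each other edge of $H$ include all pairs with the corresponding labels. Then erase the labels.

The labels define a homomorphism from this graph to $H$. An endomorphism of $H$ sends its Hamiltonian path to a directed walk. Since $H$ is acyclic, that walk is its unique Hamiltonian path, so the endomorphism is the identity. Every unlabelled copy of $H$ therefore respects the labels. With probability $1-O(1/q)$ there is exactly one copy, and it determines $\varphi$.

Number the single vertices other than $a$ first, and number $a$ last. Between them, place $Y$ before $X$ if $e_2=(a,y)$, and $X$ before $Y$ otherwise. Write the sorted AL or EL.

Each $e_1$-cell and each $e_3$-cell controls one fixed position, as does each $e_2$-cell in the first case. In the second case, an $e_2$-cell controls the lists of an interval of $Y$, which have a fixed total length. We thus have a layout of length $\Theta(q^{\kappa+8})$. The $e_3$-edges lie in its last $O(q^{\kappa+1})$ positions. The tokens depending on $e_2$-cells lie in its last $O(q^{\kappa+4})$ positions.

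By Section 3.2, only single edges are reachable and $\theta=\kappa+1$. Choose $\kappa$ with $(\kappa+\frac12)/(\kappa+8)>1-\varepsilon$, and take the largest $q$ for which the prompt has length at most $N$. Choose $\gamma$ so that $(\Lambda\log q)^{CL^2}\le q^{1/4}$. If $\tau\le N^{1-\varepsilon}$, Theorem 3.3 bounds the success probability by $O(q^{-1/4})$. This contradicts success on all prompts with a unique copy. ∎

### B.5 Proofs for Section 4.2

**Proof of the lower bound in Theorem 4.2.** Put $Q=2(\tau+1)Ld$ and $b=4Q$. If $n\le b+1$ we are done. Otherwise put $k=n-b-1$, and order the vertices as $y_1,\dots,y_b,x_1,\dots,x_k,a$.

For each $i\in[k]$, consider the sorted prompt with three parts:

1. the *early* edges $(x_l,y_j)$, with weight matrix $S\in\mathbb R^{k\times b}$;
2. the *middle* edges $(a,y_j)$, with weight vector $T\in\mathbb R^b$;
3. the edge $(a,x_i)$, with weight $1$.

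Its triangle count is $\langle S_i,T\rangle$, where $S_i$ is row $i$ of $S$. Call the last edge and the generation positions *late*.

There is a nonempty open set of positive $(S,T)$ on which all sign tests, mask maximizers and generated tokens are constant, for each of the $k$ prompts. To find it, process the tests in order. On the current ball, each tested function is analytic, so it either vanishes identically or has a fixed nonzero sign on a smaller ball. Fix the resulting branches and a point in the final ball. All derivatives below are taken at this point.

Early states depend only on $S$. Let $U(S,T)\in\mathbb R^{bLd}$ collect the middle states at layers $0,\dots,L-1$. By causality, $U$ does not depend on $i$. Define
$$W=\{\xi\in\mathbb R^{k\times b}:\ \partial_\xi U=0\ \text{ and }\ \partial_\xi\partial_{T_j}U=0\text{ for all }j\},$$
where $\partial_\xi$ differentiates in $S$ along $\xi$. Then
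$$\dim W\ge kb-bLd(b+1).\tag{3}$$

Fix $i$. At a late position with current state $h$, split the numerator and denominator of each head into sums over early, middle and late positions. The early sums have the form $f(S,h)$, and the middle sums have the form $g(U,h)$. Over all late positions and layers, there are at most $Q$ scalar sums of each of these two kinds.

Let $W_i\subseteq W$ be the subspace on which the derivatives in $S$ of all early sums vanish, with $h$ held fixed. Let $V_i\subseteq\mathbb R^b$ be the subspace on which the derivatives in $T$ of all middle sums vanish, with $h$ held fixed. Their codimensions in $W$ and $\mathbb R^b$ are at most $Q$.

Take $\xi\in W_i$ and $v\in V_i$. We claim that every late state satisfies
$$\partial_\xi h=\partial_vh=\partial_\xi\partial_vh=0.\tag{4}$$
This holds at layer $0$, where the late tokens are constant. Assume it at one layer.

For an early sum, both first derivatives vanish by the definition of $W_i$ and by (4). Every term of its mixed derivative contains $\partial_vh$ or $\partial_\xi\partial_vh$, so the mixed derivative vanishes too.

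For a middle sum, both first derivatives vanish by the definitions of $W$ and $V_i$ and by (4). Every term of its mixed derivative contains one of $\partial_\xi U$, $\partial_\xi h$, $\partial_\xi\partial_vU$ and $\partial_\xi\partial_vh$, and all four are zero.

The next late states are analytic functions of these sums and the current late states. The chain rule gives (4) for them.

Applying (4) to the output yields $\langle\xi_i,v\rangle=0$. Thus the $i$-th rows of the matrices in $W_i$ lie in $V_i^\perp$, which has dimension at most $Q$. The $i$-th rows of the matrices in $W$ therefore span at most $2Q$ dimensions. This holds for every $i$, so $\dim W\le2Qk=kb/2$. Together with (3), this gives $k\le2Ld(b+1)$. Hence $n=O(\tau(Ld)^2)$. ∎

**Proof of the upper bound in Theorem 4.2.** Put $B=\lceil\sqrt n\rceil$, and split the vertices into $B$ groups of size at most $B$. We use two operations.

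*Selection.* Keys are tuples of a constant number of integers. The mask $-\|\text{key}-\text{query}\|^2$ is a dot product of constant dimension and selects the positions with a given key. Averaging the keys and their squared norms reveals whether a match exists. Adding a small positive multiple of $-(s-z)^2$ selects the matching position $s$ nearest to a given number $z$.

In particular, we can flag the first position with each key. The average of this flag is the reciprocal of the number of matches. We can therefore compute ranks and sums, and retrieve a token by its key and rank. We can also find the last match before a given position $t'$: select the match nearest to $t'-\frac13$, and step back one rank if it is not before $t'$.

*Weighted sums.* Given at most $B$ distinct visible positions $s_i$ and positive numbers $w_i$, one head of dimension $O(B)$ forms the $w_i$-weighted sum of their $B$-dimensional values. As in the sparse averaging construction of [4], use keys on the moment curve, $(1,s,\dots,s^{2B})$, and the mask $-\prod_i(s-s_i)^2$. Use as score a polynomial with value $\log w_i$ at $s_i$, and multiply the result by $\sum_iw_i$.

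The three edges of a triangle can arrive in six orders, which we treat in parallel. For a fixed order, name the vertices $u,x,y$ so that the edges arrive as
$$f=\{y,x\},\qquad g=\{u,y\},\qquad h=\{u,x\}.$$
The order fixes the direction of each edge, so every token has one reading in each of the three roles. We must sum $w_fw_gw_h$ over matching tokens with $f<g<h$.

1. In role $f$, a token's *class* is the pair consisting of $y$ and the group of $x$. By summing over its class, the token computes a vector $R_f\in\mathbb R^B$. This vector lists the weights of the edges of that class that have arrived so far, indexed by $x$.

2. In role $g$, a token computes its rank among the tokens with the same $u$. Ranks $(l-1)B+1,\dots,lB$ form *chunk* $l$ of $u$.

3. The token of $u$ with rank $lB+j$, where $l\ge1$ and $1\le j\le B$, handles chunk $l$ and group $j$. It retrieves the $B$ tokens $g'=\{u,y'\}$ of that chunk. For each one, it finds the last token $f(g')$ of class $(y',j)$ before $g'$, if there is one. It then stores
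$$Z_{u,l,j}=\sum_{g'}w_{g'}R_{f(g')}.$$
The coordinate of $Z_{u,l,j}$ for $x$ is the sum of $w_fw_{g'}$ over matching pairs $f<g'$ with $g'$ in the chunk.

4. In role $h$, let $j$ be the group of $x$. The token sums all visible vectors $Z_{u,l,j}$ and reads the coordinate for $x$. If there are $l_0$ such vectors, they cover chunks $1,\dots,l_0$, all of which precede $h$. Rank $(l_0+1)B+j$ has not yet arrived, so fewer than $2B$ visible tokens of $u$ remain uncovered. The token retrieves each uncovered $g=\{u,y\}$ and the corresponding $f=\{y,x\}$, and adds $w_fw_g$ whenever $f$ exists and $f<g<h$. It multiplies the total by $w_h$.

5. The start token sums these products over all positions and all six orders.

Every triangle is counted exactly once. Each step uses a constant number of layers, with $O(B)$ heads of constant dimension and $O(1)$ heads of dimension $O(B)$. All position-wise maps are piecewise analytic. The decoder therefore has constant depth and width $O(\sqrt n)$. ∎
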